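# Neural Networks with Given Real Weights: A Sharp Threshold in Terms of Kolmogorov Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract**—Balcázar, Gavaldà, and Siegelmann characterized the power of recurrent neural networks whose weights range over a whole Kolmogorov complexity class. We determine how much of this connection survives when the real weights are given in advance. Consider polynomial-time saturated-linear networks built from rationals and $k\ge2$ fixed reals. The first $n$ digits of these reals can have joint complexity at least $(k-1)n$ for all large $n$, while the networks decide exactly BPP. This is sharp: adding any recursive, nondecreasing, unbounded function to $(k-1)n$ forces a nonrecursive language. Above the threshold, we give upper and lower bounds on the advice that the weights are certain to provide, in terms of the iterates of the advice bound. For instance, an extra $\log^* n$ bits are compatible with BPP with logarithmic advice, whereas any fixed iterate of the logarithm forces a language that cannot be decided with polylogarithmic advice. The weight vectors that yield exactly P form a set of Hausdorff dimension $k-1$ if P = BPP, and of dimension $0$ otherwise.

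**Index Terms**—Advice classes, BPP, Hausdorff dimension, Kolmogorov complexity, neural networks.

## I. INTRODUCTION

We study analog recurrent neural networks in the model of Siegelmann and Sontag: finitely many processors, connected with feedback, each applying a continuous piecewise-linear function to a weighted sum of its inputs. In polynomial time these networks decide the class P if their weights are rational [10], and the class P/poly if their weights are arbitrary reals [9].

Balcázar, Gavaldà, and Siegelmann [2] explained the gap by the information in the weights. For every reasonable class $\mathcal F$ of advice bounds, they showed that weights of time-bounded Kolmogorov complexity in $\mathcal F$ yield exactly polynomial time with prefix advice in $\mathcal F$. They also obtained an infinite proper hierarchy of such classes.

These theorems concern classes of weights that are closed under interleaving of digits. Such a class contains, along with each real, a re-encoding of it in a Cantor set, from which a network can read the digits. The natural strengthening would dispense with the re-encoding and say that complex weights are themselves a source of power. Cabessa and Strozecki [5], who refined the hierarchy and extended it to evolving and stochastic networks, give a correspondence between an individual weight and an individual advice sequence. Their weight, however, is assumed to lie in the Cantor set.

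Some assumption is needed. Kihara [6, Sec. 4], studying the truth-table reducibility of McNicholl and Rute, observed that there are nonrecursive reals to which only recursive binary sequences reduce. As a weight, such a real yields only recursive languages in polynomial time. This leaves the quantitative questions that [2] suggests. How much information can weights contain without making it available to a network? Beyond that amount, how much must become available?

We answer these questions for vectors $r$ of $k\ge2$ weights. Call the *surplus* of $r$ at precision $n$ the joint Kolmogorov complexity of the first $n$ digits of the weights, minus $(k-1)n$.

- There is a vector whose surplus is eventually nonnegative and whose polynomial-time networks decide exactly BPP. Thus a fraction $1-1/k$ of the digits can be incompressible with no nonuniform power resulting.
- If the surplus is eventually at least some recursive, nondecreasing, unbounded function, then some polynomial-time network decides a nonrecursive language.
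- Let $\ell$ be an unbounded sublinear advice bound, regular in the sense of Definition 2.1. If $g$ lies below *every* iterate $\ell,\ \ell\circ\ell,\dots$, then some vector of surplus at least $g$ yields no more than BPP with advice $O(\ell(n^{O(1)}))$. If $g$ lies above *some* iterate, then every such vector yields a language that infinitely often needs more than $\ell(n)/2$ bits of advice.

The source of the threshold is geometric. A network depends continuously on its weights, so regions of weight space that give different answers are separated by walls on which it gives no valid answer. A vector can stay close to a wall and still gain $k-1$ bits of complexity per digit. The difficulty lies with networks whose walls are too small or too scattered to be used in this way. We show that these can be simulated by sampling the weights at random.

Several tools come from earlier work. Reading a real on shifted grids is a technique of continuous computation; see Blanc and Bournez [4]. Building a complex sequence while avoiding sets of small weighted size follows an idea of Miller [8]. The link between random oracles and BPP goes back to Bennett and Gill [3], and derandomization by complex strings is well known [1]. To our knowledge, the threshold, the role of the iterates, and the dimension result are new.

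### A. Organization of the Paper

Sections II–IV fix the notions from complexity theory, the network model, and the measure of information. Section V translates networks with given weights into discrete machines. Section VI constructs complex weights of little power, and Section VII proves the opposing lower bound. The main theorems are stated and deduced in Section VIII.

## II. PRELIMINARIES: COMPLEXITY THEORY

Languages are subsets of $\{0,1\}^*$, identified with their characteristic functions. "Almost all" means all but finitely many. Polynomials are nonconstant and have nonnegative integer coefficients. We write $f^{(i)}$ for the $i$th iterate of $f$, with $f^{(0)}$ the identity. We put $\log n=\lceil\log_2(n+1)\rceil$, and $\log^*n$ is the least $i$ with $\log^{(i)}n\le2$.

**Definition 2.1:** A *scale* is a function $\ell:\mathbb N\to\mathbb N$, computable in time polynomial in $n$, such that $\ell(0)=0$, $\ell(n+1)-\ell(n)\in\{0,1\}$, and $\ell(n)=o(n)$. The class $\mathcal F_\ell$ consists of the functions bounded by $c\,\ell(n^c)+c$ for some integer $c\ge1$.

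The zero function and the functions $\log^{(i)}$, $i\ge1$, are scales. Any nondecreasing $f:\mathbb N\to\mathbb N$ that is $o(n)$ and computable in time polynomial in $n$ has an *associated scale*, defined by $\ell(0)=0$ and $\ell(n)=\min\{f(n),\ell(n-1)+1\}$. Between $\lfloor n/2\rfloor$ and $n$ this function either meets $f$ or increases at every step, so

$$\min\{f(\lfloor n/2\rfloor),\,n/2\}\le\ell(n)\le f(n).\tag{1}$$

A language $L$ is in Pref-BPP/$\mathcal F$ if there are $f\in\mathcal F$, an infinite binary sequence $\beta$, and a probabilistic polynomial-time machine with the following property. Given $x$ and the first $f(n)$ bits of $\beta$, for any $n\ge|x|$, it outputs $L(x)$ with probability at least $2/3$. Nothing is required on other advice.

Our lower bounds hold against a much more generous notion. A language is in REC/$f$ if some algorithm, with no time bound, decides it given one advice word for each input length $n$, of length at most $f(n)$ for almost all $n$.

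We use the following theorem of Zuckerman [11].

**Theorem 2.2:** For every $\eta>0$ there is an algorithm that, given $\rho$ and $t$, uses at most $(1+\eta)(\rho+t)$ random bits and time polynomial in $\rho+t$ to produce a list of points of $\{0,1\}^\rho$ with the following property. For every $F:\{0,1\}^\rho\to[0,1]$, with probability at least $1-2^{-t}$, the average of $F$ on the list is within $1/10$ of its mean.

## III. PRELIMINARIES: THE NEURAL NETWORK MODEL

A network has finitely many neurons, initially zero, which are updated by

$$x_i(t+1)=\sigma\Big(\sum_j a_{ij}x_j(t)+\sum_j b_{ij}u_j(t)+c_i\Big),\qquad \sigma(z)=\min\{1,\max\{0,z\}\}.$$

There are no discontinuous gates. The input word arrives on a binary data line, accompanied by a binary validation line. There are likewise a data output neuron and a validation output neuron. The network decides $L$ in time $T$ if, on each input $x$, the validation output is $0$ until some time $t\le T(|x|)$, at which it is $1$ and the data output is $L(x)$.

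Throughout the paper, $k\ge2$ is fixed and $d=k-1$.

**Definition 3.1:** For $r=(r_1,\dots,r_k)\in[0,1)^k$, let $\mathrm{NN}[r]$ be the class of languages decided in polynomial time by networks all of whose weights lie in $\mathbb Q\cup(r_1+\mathbb Q)\cup\dots\cup(r_k+\mathbb Q)$.

We need the simulation of Turing machines from [10], in the two forms given in [2, Theorems 3.1 and 3.2]. For a binary word $\omega$, put $\delta_4(\omega)=\sum_i(2\omega_i+1)4^{-i}$.

**Theorem 3.2:** Let $\phi$ be a polynomial-time computable function on binary words.

1. Some rational network reads $\omega$ on its input lines and, in polynomial time, emits $\phi(\omega)$ one bit per step on its output neurons.
2. Some rational network without inputs, started in the state $(\delta_4(\omega),0,\dots,0)$, behaves as follows. Its second neuron is $0$ until a polynomially bounded time, at which that neuron is $1$ and the first neuron is $\delta_4(\phi(\omega))$.

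## IV. KOLMOGOROV COMPLEXITY AND WEIGHT VECTORS

A *node* of *level* $n$ is a word $u$ of length $|u|=n$ over the alphabet $\{0,1\}^k$. It specifies $n$ binary digits of each of $k$ reals, and hence a closed cube $Q(u)\subseteq[0,1]^k$ of side $2^{-n}$. Every node counts as a prefix and an extension of itself. We write $[u]$ for the set of infinite sequences extending $u$, and $\lambda$ for the uniform measure, so that $\lambda[u]=2^{-k|u|}$.

For $r\in[0,1)^k$, let $r|n$ be the node formed by the first $n$ digits of the coordinates, using expansions that do not end in all ones. As a binary word, $r|n$ consists of the first $kn$ bits of the interleaved expansions.

Let $K$ denote prefix Kolmogorov complexity [7]. We use the usual counting bounds and Kraft's inequality $\sum_u2^{-K(u)}\le1$.

**Definition 4.1:** The *surplus* of $r$ is $s_r(n)=K(r|n)-dn$.

Lower bounds on $K$ carry over to the measure of [2], with or without time bounds. A sequence in the class $K[f]$ of that paper has $n$-bit prefixes of prefix complexity at most $f(n)+O(\log n)$. Hence, if $s_r(n)\ge0$ for almost all $n$, the interleaved expansion of $r$ lies outside $K[\gamma n]$ for every $\gamma<1-1/k$.

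## V. EQUIVALENCE OF NETWORKS AND APPROXIMATION MACHINES

**Definition 5.1:** An *approximation machine* is a pair $(M,p)$, where $p$ is a polynomial and $M$ is a polynomial-time algorithm. The algorithm assigns a bit $M(x,q)$ to each word $x$ and each $q\in[0,1]^k$ whose coordinates are multiples of $2^{-p(|x|)}$. The pair *decides $L$ at $r$* if $M(x,q)=L(x)$ for every $x$ and all $2^k$ corners $q$ of $Q(r|p(|x|))$.

**Theorem 5.2:** A language is in $\mathrm{NN}[r]$ if and only if some approximation machine decides it at $r$.

*Proof: Networks by machines.* This is the truncation argument of [9]. Suppose a network decides $L$ in polynomial time $T$. Replace $r$ by a corner $q$ of $Q(r|m)$, and round the activations to $m$ binary places after each step. Since $\sigma$ is 1-Lipschitz and all activations lie in $[0,1]$, the largest error satisfies $e_{t+1}\le C(e_t+2^{-m})$ for a constant $C\ge1$. Thus $e_t\le(2C)^t2^{-m}$.

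For $m=p(|x|)=cT(|x|)+2$, with $c$ a large constant, the error is at most $1/4$ throughout the computation. Let $M$ simulate $T(|x|)$ steps and return the rounded data output at the first time the validation output exceeds $1/2$, or $0$ if there is no such time.

*Machines by networks.* We first show that networks can run *programs* of the following kind. A program has finitely many registers with values in $[0,1]$, initially zero. It has finitely many instructions $R\leftarrow\sigma(A_\iota)$, where $A_\iota$ is a rational affine function of the registers or one of the constants $r_i$. The sequence of instructions to be executed is computed from $x$ alone in polynomial time.

By Theorem 3.2(1), a rational network can emit this sequence. A finite automaton of binary neurons turns each occurrence of instruction $\iota$ into a one-step pulse of a neuron $c_\iota$, with successive pulses at least two steps apart. Let $b$ be an integer upper bound on all the $A_\iota$, and use the neurons

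$$y_\iota(t+1)=\sigma\big(A_\iota(t)-b+b\,c_\iota(t)\big),\qquad R(t+1)=\sigma\Big(R(t)+\sum_{\iota\text{ writes }R}\big(y_\iota(t)-c_\iota(t)\big)\Big).$$

A pulse clears $R$ and places its new value in $y_\iota$, and the next step moves that value into $R$. A final pulse copies the result to the data output and raises the validation output. All weights have the permitted form. With auxiliary registers we can use nested occurrences of $\sigma$, and also $|V-\frac12|=\sigma(V-\frac12)+\sigma(\frac12-V)$.

Now let $(M,p)$ decide $L$ at $r$, and put $m=p(|x|)$. The program accumulates its answer in a register $W$. It performs the following steps for each $a\in\{0,1\}^k$.

1. Clear all registers except $W$.
2. For $i=1,\dots,k$, set $U\leftarrow(r_i+a_i2^{-m-1})/2$, obtaining the power of two by repeated halving. Then perform $m+1$ rounds of
$$\begin{aligned}
V&\leftarrow\sigma\big(2^{m+2}(U-\tfrac12)+\tfrac12\big),\\
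B&\leftarrow\sigma(2V-\tfrac12),\\
D&\leftarrow\sigma\big(D+\sigma(2-4|V-\tfrac12|)\big),\\
S&\leftarrow\sigma\big((S+2B+1)/4\big),\\
U&\leftarrow\sigma(2U-B).
\end{aligned}$$
The first line is carried out by applying $V\leftarrow\sigma(2V-\frac12)$ to a copy of $U$, $m+2$ times.
3. Push a self-delimiting code of $x$ onto the stack $S$. Take the network of Theorem 3.2(2) for the function that decodes $x$ and $q$ from such a stack and returns $M(x,q)$. Simulate it from $S$ for a sufficient polynomial number of steps, keeping its neurons in registers $\xi_1,\xi_2,\dots$. After each step execute
$$Z\leftarrow\sigma\big(Z+\sigma(\sigma(4\xi_1-2)+\xi_2-1-F)\big),\qquad F\leftarrow\sigma(F+\xi_2).$$
If $S$ was a valid code, this leaves the output bit in $Z$.
4. Set $W\leftarrow\sigma(W+\sigma(Z-D))$.

Suppose $D<1$ after Step 2. Then $|V-\frac12|>\frac14$ in every round. By induction on the rounds, the values of $B$ are exactly the first $m+1$ binary digits of the initial value $U_0$ of $U$. They represent the integer

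$$\lfloor2^{m+1}U_0\rfloor=\lfloor2^mr_i+a_i/2\rfloor\in\{\lfloor2^mr_i\rfloor,\ \lfloor2^mr_i\rfloor+1\},$$

which is read as $2^mq_i$. Thus $q$ is a corner of $Q(r|m)$, and $Z=L(x)$. If instead $D=1$, Step 4 adds nothing. So $W$ remains $0$ when $L(x)=0$.

For some $a$, each number $2^mr_i+a_i/2$ is at distance at least $1/4$ from the integers. Then each $U_0$ is at distance at least $2^{-m-3}$ from the multiples of $2^{-m-1}$. Inductively, every round has $|U-\frac12|\ge2^{-m-3}$ and $V\in\{0,1\}$, so $D=0$. Hence $W$ ends at $1$ when $L(x)=1$. ∎

Even when its digits cannot be read, a complex weight vector can serve as a source of randomness.

**Corollary 5.3:** If $K(r|n)\ge\gamma n$ for some $\gamma>0$ and almost all $n$, then $\mathrm{BPP}\subseteq\mathrm{NN}[r]$.

*Proof:* Let $L$ be decided with error at most $1/3$ using $\rho=\rho(|x|)\ge|x|$ random bits, where $\rho$ is a polynomial. Choose an integer $h\ge1$ such that $k$ divides $h+3$ and $5k/(h+3)<\gamma$. Apply Theorem 2.2 with $\eta=1/h$ and $t=h\rho$, pad the seed to length $(h+3)\rho$, and take the majority answer on the list. For each $x$, at most $2^{3\rho}$ seeds give the wrong answer.

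Put $m=p(|x|)=(h+3)\rho/k$. Let $M(x,q)$ use as its seed the $k$ integers $2^mq_i \bmod 2^m$. The wrong seeds can be listed from $x$, since $L$ is recursive. If $M$ errs at a corner of $Q(r|m)$, then $r|m$ is determined by $x$, the index of a wrong seed, and $k$ bits naming the corner. This gives

$$K(r|m)\le2|x|+3\rho+O(1)\le\frac{5k}{h+3}\,m+O(1),$$

which is possible for only finitely many $x$. Correct those by a table and apply Theorem 5.2. ∎

## VI. COMPLEX WEIGHTS THAT YIELD LITTLE ADVICE

We begin with a standard fact about grids. Two points of $\{1,\dots,N\}^k$ are *adjacent* if they differ by one in a single coordinate. In each of the $k$ coordinate directions, the grid is partitioned into $N^d$ *lines*.

**Lemma 6.1:** Let $k\varepsilon<1$. Suppose that, in each direction, at most $\varepsilon N^d$ lines meet a set $B$. Then the complement of $B$ has a connected subset with at least $(1-k\varepsilon)N^k$ points.

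*Proof:* Choose points $y,z$ independently and uniformly, and join them by changing one coordinate at a time. The $i$th segment of this path lies on a uniformly distributed line of direction $i$. So the path avoids $B$ with probability at least $1-k\varepsilon$. Fix a $y$ for which the conditional probability is at least this large. ∎

**Theorem 6.2:** Let $\ell$ be a scale, and let $g:\mathbb N\to\mathbb N$ be such that $g-\ell^{(i)}$ is bounded above for each $i\ge0$. Let $X$ be a set of nodes with

$$\sum_{u\in X}2^{-d|u|-g(|u|)}<\infty.$$

Then there is $r\in[0,1)^k$ such that $r|n\in X$ for only finitely many $n$, and $\mathrm{NN}[r]\subseteq\text{Pref-BPP}/\mathcal F_\ell$. If $\ell=0$, then $\mathrm{NN}[r]\subseteq\mathrm{BPP}$.

*Proof:* We define a sequence of cost functions, construct $r$ in stages, and then simulate the machines that decide a language at $r$.

*1) Costs.* Choose integers $a_i\ge0$ with $g\le\ell^{(i)}+a_i$. For $c\ge0$ put

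$$g_c(n)=\min_{i\ge0}\big(\ell^{(i)}(n)+a_{i+c}\big),\qquad w_c(u)=2^{-d|u|-g_c(|u|)}.$$

For a set $E$ of nodes, let $w_c(E)=\sum_{u\in E}w_c(u)$. We have $g_0\ge g$, so $w_0(X)<\infty$. Each $g_c$ is nondecreasing and grows by at most one per step, because each $\ell^{(i)}$ does. Therefore

$$\frac{\lambda[v]}{\lambda[u]}\le\frac{w_c(v)}{w_c(u)}\quad\text{whenever $v$ extends $u$.}\tag{2}$$

In particular, the sequences with a prefix in $E$ have measure at most $2^{g_c(0)}w_c(E)$.

The minimum defining $g_{c+1}(\ell(m))$ ranges over a subset of the terms defining $g_c(m)$. Hence

$$g_c(m)\le g_{c+1}(j)\quad\text{whenever }\ell(m)\le j.\tag{3}$$

Taking $j=m$ shows that $w_{c+1}\le w_c$. Fix $\varepsilon=2^{-k-2}/k$.

*2) The construction.* We build sets of forbidden nodes $E_0\subseteq E_1\subseteq\cdots$. Let $Y_c$ be the closed set of sequences with no prefix in $E_c$. We maintain

$$w_c(E_c)<\infty,\qquad\lambda(Y_c)>0.\tag{4}$$

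Let $E_0$ consist of the nodes of $X$ beyond some level, chosen large enough for (4) to hold.

Enumerate the approximation machines. At stage $c$ consider the $c$th one, $(M,p)$. Call a node $v$ *split* if there is an $x$ with $p(|x|)=|v|$ such that $M(x,\cdot)$ is not constant on the corners of $Q(v)$.

*Case 1: some split node $v$ has $\lambda(Y_c\cap[v])>0$.* Forbid all the other nodes of level $|v|$. This adds finitely many nodes and preserves (4).

*Case 2: every split node $v$ has $\lambda(Y_c\cap[v])=0$.* Let $E_c(u)$ be the set of members of $E_c$ that extend $u$. Call $u$ *heavy* if

$$w_c(E_c(u))\ge\varepsilon\,w_{c+1}(u).$$

Let $H_J$ be the set of nodes that are minimal, in the prefix order, among the heavy nodes of level at least $J$. The sets $E_c(u)$ for $u\in H_J$ are disjoint, so

$$w_{c+1}(H_J)\le\varepsilon^{-1}\sum_{e\in E_c,\ |e|\ge J}w_c(e).$$

The right side is finite and tends to $0$ as $J$ grows. Choose $J$ so that the sequences with a prefix in $H_J$ have measure less than $\lambda(Y_c)$, and forbid $H_J$. This preserves (4) with index $c+1$.

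In either case, finish the stage as follows. Almost every sequence contains the letter $0^k$ beyond position $c$. So some node $v$ of level greater than $c$ ends in $0^k$ and has $[v]$ meeting the remaining set in positive measure. Forbid the other nodes of that level. The nodes forbidden so far form $E_{c+1}$.

By compactness, some sequence lies in every $Y_c$. It contains $0^k$ infinitely often, so its prefixes are the nodes $r|n$ of a vector $r\in[0,1)^k$. Only finitely many of them are in $X$.

*3) Split nodes meet few lines.* Let $L\in\mathrm{NN}[r]$, and suppose the machine $(M,p)$ of stage $c$ decides $L$ at $r$. No prefix of $r$ is split, so Case 2 occurred. Let $J$ be the level chosen there. Fix $x$ with $m=p(|x|)\ge J$; this excludes only finitely many inputs. Put $j_0=\max\{J,\ell(m)\}$.

Let $j_0\le j\le m$ and $u=r|j$. Then $u$ has no prefix in $E_c$. It is also not heavy, since otherwise it would have a prefix in $H_J$. The level-$m$ extensions of $u$ form a grid of side $N=2^{m-j}$. We claim that, in each direction, fewer than $\varepsilon N^d$ lines of this grid contain a split node.

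Fix a direction and choose one split node $v$ on each such line. There are two possibilities.

- The node $v$ has a prefix $e\in E_c$. Then $e\in E_c(u)$ and $|e|\le m$. A given $e$ accounts for at most $2^{d(m-|e|)}\le2^{dm+g_c(m)}w_c(e)$ lines.
- The node $v$ has no prefix in $E_c$. Since $\lambda(Y_c\cap[v])=0$, the sets $[e]$ with $e\in E_c(v)$ cover $[v]$ up to measure zero. By (2), $w_c(E_c(v))\ge w_c(v)=2^{-dm-g_c(m)}$. These sets $E_c(v)$ are disjoint subsets of $E_c(u)$, and their members have level greater than $m$.

Adding the two contributions, the number of lines is at most

$$2^{dm+g_c(m)}\,w_c(E_c(u))<\varepsilon\,2^{d(m-j)}\,2^{g_c(m)-g_{c+1}(j)}\le\varepsilon N^d.$$

The first inequality holds because $u$ is not heavy, and the second follows from (3). This proves the claim.

*4) Simulation by sampling.* By Lemma 6.1, the grid of $r|j$ contains a connected set $G_j$ of nodes that are not split, filling a fraction at least $1-k\varepsilon$ of that grid. Adjacent cubes share a corner. Hence $M(x,\cdot)$ takes a single value $b_j$ on all corners of all cubes of $G_j$.

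For $j_0\le j<m$, the set $G_{j+1}$ fills a fraction at least $2^{-k}(1-k\varepsilon)>k\varepsilon$ of the grid of $r|j$. It therefore meets $G_j$, and $b_j=b_{j+1}$. Since $G_m=\{r|m\}$, we obtain $b_{j_0}=b_m=L(x)$.

To decide $x$, extend $r|j_0$ to level $m$ by random letters, and evaluate $M(x,\cdot)$ at a corner of the resulting cube. The answer is correct with probability at least $1-k\varepsilon>2/3$. The node $r|J$ and the answers on the excluded inputs are built into the algorithm. The only advice is $r|\ell(p(|x|))$, a prefix of $k\,\ell(p(|x|))$ bits of a fixed sequence. When $\ell=0$ there is no advice. ∎

## VII. EXTRACTING ADVICE FROM THE SURPLUS

A network can read $r|m$ provided that $r$ is not too close to the boundary of $Q(r|m)$. A small surplus does not exclude this closeness. However, closeness confines $r$ to a thin set, and a second network can try to read $r$ only when it lies in that set. If the second network also fails, $r$ is confined to a still thinner set. Each failure applies $\ell$ once more to the upper bound on the surplus, which is why iterates appear.

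**Theorem 7.1:** Let $\ell$ be an unbounded scale. Suppose that $s_r-\ell^{(I)}$ is bounded below for some $I\ge0$. Then $\mathrm{NN}[r]$ contains a language outside $\mathrm{REC}/(\ell/2)$.

*Proof:* Let $\nu(j)$ be the least $n$ with $\ell(n)=j$. Then $\nu(j)\ge j$, and $\nu(j)/j\to\infty$ because $\ell(n)=o(n)$. For $j\ge1$ write $n_i=n_i(j)=\nu^{(i)}(j)$, so that $n_0=j$ and $\ell(n_{i+1})=n_i$.

Define sets $Z_i(j)$ of nodes of level $n_i$ as follows. The set $Z_0(j)$ contains all nodes of level $j$. A node $v$ of level $n_{i+1}$ is in $Z_{i+1}(j)$ if $Q(v)$ meets the boundary of $Q(u)$ for some $u\in Z_i(j)$.

Each of the $2k$ faces of a level-$n_i$ cube meets at most $2(2^{n_{i+1}-n_i}+2)^d$ cubes of level $n_{i+1}$. Since $|Z_0(j)|=2^{dj+j}$, induction gives

$$|Z_i(j)|\le(4k\,3^d)^i\,2^{dn_i+j}.\tag{5}$$

A cube of level $n_{i+1}$ meets at most $3^k$ cubes of level $n_i$. So, for fixed $i$, membership in $Z_i(j)$ can be decided in time polynomial in $n_i$, by a recursion of bounded depth and branching.

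Say that $r$ *hits* $Z_i(j)$ if $r|n_i\in Z_i(j)$. In that event $r|n_i$ is determined by $j$ and an index into $Z_i(j)$. For fixed $i$, (5) then yields

$$s_r(n_i)\le j+O(\log j).$$

By hypothesis, $s_r(n_{I+1})\ge\ell^{(I)}(n_{I+1})-O(1)=\nu(j)-O(1)$. Thus $r$ hits $Z_{I+1}(j)$ for only finitely many $j$. On the other hand, it hits every $Z_0(j)$. We can therefore fix $i\le I$ and $j_0$ such that

- $r$ hits $Z_i(j)$ for infinitely many $j$;
- for all $j\ge j_0$, $r$ does not hit $Z_{i+1}(j)$, and $kn_i\le n_{i+1}$.

Let $L$ consist of the words $1^t0^{\,n_{i+1}(j)-t}$ such that $j\ge j_0$, $r$ hits $Z_i(j)$, $1\le t\le kn_i(j)$, and the $t$th bit of $r|n_i(j)$ is $1$.

*The language $L$ is in $\mathrm{NN}[r]$.* Take $p(n)=n$. On input $(x,q)$, the algorithm $M$ computes $j=\ell^{(i+1)}(|x|)$. It rejects unless $j\ge j_0$ and $x=1^t0^{\,n_{i+1}-t}$ with $1\le t\le kn_i$. This test only requires evaluating $\ell$ on arguments up to $|x|$. Next, $M$ checks whether $q$ is in the interior of $Q(u)$ for some $u\in Z_i(j)$; there is at most one candidate. If so, it returns the $t$th bit of $u$, and otherwise it rejects.

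For $j\ge j_0$, the cube $Q(r|n_{i+1})$ is connected and misses the boundary of every $Q(u)$ with $u\in Z_i(j)$. For each such $u$, it lies in the interior of $Q(u)$ if $u=r|n_i$, and it is disjoint from $Q(u)$ otherwise. Hence $M(x,q)=L(x)$ at all its corners, and Theorem 5.2 applies.

*The language $L$ is not in $\mathrm{REC}/(\ell/2)$.* Suppose it were. Take a large $j$ such that $r$ hits $Z_i(j)$, and put $m=n_i(j)$. The advice for length $\nu(m)$ has at most $m/2$ bits. From this advice and $m$ we recover $r|m$ by deciding $km$ words. So $K(r|m)\le m/2+O(\log m)$ for infinitely many $m$. But the hypothesis gives $K(r|m)\ge dm-O(1)$, and $d\ge1$. ∎

## VIII. THE THRESHOLD THEOREMS

We now combine the two bounds. Recall that $k\ge2$ and that all vectors lie in $[0,1)^k$.

**Theorem 8.1 (Iteration Theorem):** Let $\ell$ be a scale and let $g:\mathbb N\to\mathbb N$.

1. Suppose $g-\ell^{(i)}$ is bounded above for every $i$. Then some $r$ has $s_r(n)\ge g(n)$ for almost all $n$ and $\mathrm{NN}[r]\subseteq\text{Pref-BPP}/\mathcal F_\ell$.
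2. Suppose $\ell$ is unbounded and $g-\ell^{(i)}$ is bounded below for some $i$. Then every $r$ with $s_r(n)\ge g(n)$ for almost all $n$ has $\mathrm{NN}[r]\not\subseteq\mathrm{REC}/(\ell/2)$.

*Proof:* For 1), put $X_g=\{u:K(u)<d|u|+g(|u|)\}$. Kraft's inequality gives $\sum_{u\in X_g}2^{-d|u|-g(|u|)}\le1$, so Theorem 6.2 applies. Part 2) follows from Theorem 7.1. ∎

For unbounded $\ell$, one of the two cases holds whenever $g$ is comparable, up to additive constants, with each iterate of $\ell$. The advice bounds in the two cases differ only by a constant factor and a polynomial change of argument. The reasonable advice classes of [2] absorb both changes.

**Theorem 8.2 (Threshold Theorem):**

1. There is $r$ such that $K(r|n)\ge(k-1)n$ for almost all $n$ and $\mathrm{NN}[r]=\mathrm{BPP}$.
2. Let $g:\mathbb N\to\mathbb N$ be recursive, nondecreasing, and unbounded. If $K(r|n)\ge(k-1)n+g(n)$ for almost all $n$, then $\mathrm{NN}[r]$ contains a nonrecursive language.

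*Proof:* For 1), apply Theorem 6.2 with $\ell=g=0$ and $X=X_0=\{u:K(u)<d|u|\}$. The reverse inclusion is Corollary 5.3.

For 2), let $f(n)$ be the largest value not exceeding $\sqrt n$ among those $g(m)$, $m\le n$, that a fixed algorithm for $g$ computes within $n$ steps. Put $f(n)=0$ if there is none. Then $f$ is nondecreasing, unbounded, $o(n)$, computable in time polynomial in $n$, and at most $g$. By (1), its associated scale is unbounded and at most $g$. Theorem 7.1 applies with $I=1$. ∎

Part 1) measures how badly the equivalence in [2, Theorem 5.2] can fail without closure under interleaving. Let $S$ consist of $1^\infty$ and the $k$ expansions of this $r$. These expansions are jointly incompressible below rate $1-1/k$, and at least one of the corresponding tally oracles is nonrecursive. Yet the corresponding polynomial-time networks decide only BPP. Part 2) shows that no recursive, nondecreasing, unbounded term can be added to the complexity in such an example.

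The Iteration Theorem has the following consequences for particular advice bounds, including the iterated logarithms that illustrate the hierarchy of [2].

**Corollary 8.3:** In each item, the bound on the surplus is meant for almost all $n$.

1. For every $m\ge1$, some $r$ has $s_r(n)\ge\log^*n$ and $\mathrm{NN}[r]\subseteq\text{Pref-BPP}/O(\log^{(m)}n)$.
2. If $s_r(n)\ge\log^{(i)}n$ for some fixed $i$, then $\mathrm{NN}[r]$ contains a language that no algorithm decides with polylogarithmic advice.
3. Some $r$ has $s_r(n)\ge\log n$ and $\mathrm{NN}[r]\subseteq\text{Pref-BPP}/2^{O(\sqrt{\log n})}$.

*Proof:* For 1), take $\ell=\log^{(m)}$ and use $\log^*n\le i+\log^{(i)}n$, which holds for every $i$.

For 2), let $\ell$ be the scale associated with $2^{(\log\log n)^2}$. By (1), it eventually exceeds every polylogarithm, and $\ell(\ell(n))=o(\log n)$. Hence $\ell^{(2i)}\le\log^{(i)}+O(1)$, and Theorem 8.1(2) applies.

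For 3), let $\ell$ be the scale associated with $2^{\lceil\sqrt{\log n}\,\rceil}$. By (1), $\log_2\ell(n)\ge(\log_2n)^{1/3}$ for large $n$. So every iterate of $\ell$ eventually exceeds $\log n$, and Theorem 8.1(1) applies. ∎

The threshold also has a form that does not mention Kolmogorov complexity.

**Corollary 8.4:** The set of $r$ with $\mathrm{NN}[r]=\mathrm{BPP}$ has Hausdorff dimension $k-1$. So does the set of $r$ for which $\mathrm{NN}[r]$ contains only recursive languages. The set of $r$ with $\mathrm{NN}[r]=\mathrm P$ has dimension $k-1$ if $\mathrm P=\mathrm{BPP}$, and dimension $0$ otherwise.

*Proof:* We use the standard description of Hausdorff null sets by dyadic covers. For $s>0$, a subset of $[0,1)^k$ has $s$-dimensional measure zero if and only if there is a set $X$ of nodes with $\sum_{u\in X}2^{-s|u|}<\infty$ that contains infinitely many prefixes of each of its points. By Kraft's inequality, the set

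$$A_s=\{r:K(r|n)<sn\text{ for infinitely many }n\}$$

therefore has $s$-dimensional measure zero.

Take any set of $d$-dimensional measure zero, with a corresponding $X$. Apply Theorem 6.2 to $X\cup X_0$ with $\ell=g=0$, and then Corollary 5.3. We obtain an $r$ outside the given set with $\mathrm{NN}[r]=\mathrm{BPP}$. So the vectors with this property do not form a set of $d$-dimensional measure zero, and their dimension is at least $d$.

If $\mathrm{NN}[r]$ contains only recursive languages, Theorem 8.2(2) with $g(n)=\lfloor\sqrt n\rfloor$ shows that $r\in A_s$ for every $s>d$. This proves the first two assertions, and the third when $\mathrm P=\mathrm{BPP}$. If $\mathrm P\ne\mathrm{BPP}$ and $\mathrm{NN}[r]=\mathrm P$, then $r\in A_s$ for every $s>0$ by Corollary 5.3. ∎

In summary, a lower bound on the complexity of $k\ge2$ given weights guarantees nonuniform power only through the part that exceeds $(k-1)n$. Two cases of the Iteration Theorem are left open. One is that of a single weight, where the last step in the proof of Theorem 7.1 is unavailable. The other is that of a surplus bound that oscillates, so that neither hypothesis of the theorem holds.
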